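# The conservatism of robust linear programs with independent data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear programs whose data depend affinely on independent random perturbations, and in which each constraint may fail with probability at most $\varepsilon$. We prove that the robust counterpart with the entropy uncertainty set (the Bernstein approximation) accepts every solution whose failure probabilities are below $c\varepsilon/(1+\ln(1/\varepsilon))$, provided that such a bound holds at all risk levels, with a common constant, for each perturbation separately. This covers log-concave perturbations and finitely supported ones with atoms bounded below. The constant $c$ does not depend on the number of perturbations or on the program. The proof shows that a reverse Chernoff inequality is inherited by independent sums. We also show that, for a fixed model of the data, a guarantee of this type which no robust counterpart provides is NP-hard to provide by any method. For independent symmetric bounded perturbations, and for identically distributed ones with a fixed nontrivial finite rational law, the two results match: the threshold of polynomial-time solvability is of order $\varepsilon/\ln(1/\varepsilon)$.

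*Keywords:* Linear programming; Robustness; Chance constraints; Large deviations; Hardness of approximation

## 1. Introduction

A linear constraint with random data can be written as
$$a^{\mathrm T}\xi\le t, \tag{1}$$
where $\xi$ is the vector of perturbations and $a,t$ are affine in the decision variables. Ben-Tal and Nemirovski [5] proposed to impose (1) for all $\xi$ in a convex uncertainty set. In their portfolio example the coordinates of $\xi$ are independent, symmetric and bounded by 1, and a ball of radius $\theta$ keeps the probability of violation below $e^{-\theta^2/2}$. They point out that this ball need not contain any realization of $\xi$.

A bound of this kind says that accepted solutions are safe. It says nothing about the safe solutions that are rejected. This leaves two questions.

**(A)** How far below $\varepsilon$ must the risk of a solution be before a robust counterpart designed for risk $\varepsilon$ is sure to accept it?

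**(B)** Can a polynomial-time method that is not a robust counterpart do better?

For the model of [5] we answer both up to an absolute constant. A robust counterpart that is itself a linear program of polynomial size accepts all solutions of risk below $c\varepsilon/\ln(1/\varepsilon)$. For small $\varepsilon$, replacing $c$ by a large constant is NP-hard, whatever the method. The positive answer extends to all independent data whose marginals pass a test that is also necessary for the guarantee.

Smaller uncertainty sets for this model were introduced in [6], and polyhedral ones in [7]. With their usual parameters, both lose a power of $\varepsilon$ in the sense of (A); see Section 4. The set we use is not new. It corresponds to the Bernstein approximation of Nemirovski and Shapiro [17]; see also [4, Chapter 4]. What is new is the bound on its conservatism and the proof that this bound cannot be beaten. Chance constraints of the form (1) are exactly convex for symmetric log-concave data and $\varepsilon\le1/2$ [14], but chance-constrained programs are NP-hard in general [15]. Asymptotics as $\varepsilon\to0$ for a fixed program are studied in [8].

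Question (A) requires lower bounds on the tails of weighted sums, at the exact threshold and uniformly in the weights. The theorem of Bahadur and Ranga Rao [2] is asymptotic and concerns equal weights. Montgomery-Smith's estimate for random signs [16] loses a constant factor in the threshold. The estimate of Hahn and Klass for arbitrary i.i.d. summands [13] loses a power of the probability. The closest result is that of Brazitikos and Chasapis [10], which amounts to a reverse Chernoff inequality for log-concave measures. That class is closed under independent sums. We show that the inequality itself passes to independent sums, with a constant that does not grow with the number of terms.

Section 2 fixes the setting and answers (B). Section 3 answers (A) for independent data. Section 4 combines the two results. The main inequality is proved in the Appendix.

## 2. Robust counterpart of a linear program with random data

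### 2.1. The construction

Consider the uncertain program
$$(P)\qquad \min\{c^{\mathrm T}x\mid x\in\mathcal X,\ \ a_j(x)^{\mathrm T}\xi\le t_j(x),\ j=1,\dots,m\}.$$
Here $\mathcal X$ is a polyhedron and $a_j,t_j$ are affine. The law of $\xi\in\mathbb R^d$ belongs to a nonempty family $\mathcal P$, possibly a singleton, with $\sup_{P\in\mathcal P}P(\|\xi\|>R)\to0$ as $R\to\infty$. The *risk* of a pair $(a,t)$ is
$$r(a,t)=\sup_{P\in\mathcal P}P(a^{\mathrm T}\xi>t).$$
The risk of $x$ is $\max_j r(a_j(x),t_j(x))$. Thus the constraints are protected individually.

An uncertainty set is a nonempty convex compact set $\mathcal U\subset\mathbb R^d$. Its support function is $h_{\mathcal U}(a)=\max_{u\in\mathcal U}a^{\mathrm T}u$. The robust counterpart $(P_{\mathcal U})$ replaces the uncertain constraints by $h_{\mathcal U}(a_j(x))\le t_j(x)$.

For $0<\delta\le\varepsilon<1$, we call $\mathcal U$ *$(\delta,\varepsilon)$-accurate* if, for all $(a,t)$,
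$$r(a,t)<\delta\ \Longrightarrow\ h_{\mathcal U}(a)\le t\ \Longrightarrow\ r(a,t)\le\varepsilon. \tag{2}$$
In that case every robust feasible solution has risk at most $\varepsilon$. Moreover, the robust optimal value is no worse than the cost of any $x\in\mathcal X$ of risk below $\delta$.

Any method with these two properties solves the following decision problem.

**Gap$(\delta,\varepsilon)$.** Given rational data of $(P)$, distinguish the case where some $x\in\mathcal X$ has risk below $\delta$ from the case where every $x\in\mathcal X$ has risk above $\varepsilon$.

### 2.2. Robust counterparts and polynomial-time methods

The tractability principle of [5] says that a tractable uncertainty set gives a tractable method. The next theorem is a converse: unless P = NP, whatever a polynomial-time method can guarantee is also guaranteed by some uncertainty set.

**Theorem 2.1.** *Fix $d$, $\mathcal P$ and $0<\delta\le\varepsilon<1$. The following are equivalent:*

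(i) *no uncertainty set is $(\delta,\varepsilon)$-accurate;*

(ii) *some convex combination of pairs of risk below $\delta$ has risk above $\varepsilon$.*

*If they hold, then Gap$(\delta,\varepsilon)$ is NP-hard.*

For exact semialgebraic constraints, the link between nonconvexity and hardness is due to Bodirsky, Jonsson and von Oertzen [9]. To handle a gap we use a reduction of the type that is standard for promise problems [3]. It starts from the following theorem [1,18].

*Label Cover.* An instance is a bipartite graph with a map $\pi_{uv}:[q]\to[q]$ on each edge. A labelling $\ell$ satisfies the edge $uv$ if $\pi_{uv}(\ell(u))=\ell(v)$. For every $\gamma>0$ there is $q$ for which it is NP-hard to distinguish instances where all edges can be satisfied from those where every labelling satisfies less than a fraction $\gamma$.

**Proof of Theorem 2.1.** Since $\{(a,t)\mid h_{\mathcal U}(a)\le t\}$ is convex, (ii) implies (i).

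The function $r$ is lower semicontinuous, so $\{r\le\varepsilon\}$ is closed. If (ii) fails, this set contains the closed convex hull of $\{r<\delta\}$. The hull is a cone that is stable under increasing $t$. For every $a$ it contains $(a,t)$ for large $t$, and does not contain it for very negative $t$. It is therefore the epigraph of a finite sublinear function, that is, of some $h_{\mathcal U}$. This $\mathcal U$ satisfies (2), so (i) fails.

Now let $z_1,\dots,z_k$ be pairs of risk below $\delta$, and let the convex combination $\sum_j\mu_jz_j$ have risk above $\varepsilon$. We may take the $z_j$ rational. Indeed, increasing $t$ slightly allows a sufficiently small change of $a$ while the risk stays below $\delta$, and $\{r>\varepsilon\}$ is open. Choose $\gamma>0$ such that
$$r\Big(\sum_j\mu'_jz_j\Big)>\varepsilon\quad\text{whenever}\quad\max_j|\mu'_j-\mu_j|<\gamma. \tag{3}$$

Given a Label Cover instance for this $\gamma$, introduce a probability vector $(x_{v,\ell})_{\ell\in[q]}$ for every vertex $v$. For every edge $uv$ and every label $\ell'$, impose
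$$x_{v,\ell'}=\sum_{\ell:\ \pi_{uv}(\ell)=\ell'}x_{u,\ell}.$$
This defines $\mathcal X$. For every vertex $u$ and every map $\phi:[q]\to[k]$, add the uncertain constraint with data $(a,t)=\sum_\ell x_{u,\ell}z_{\phi(\ell)}$. Since $k$ and $q$ are constants, the program has polynomial size.

A labelling that satisfies all edges gives a 0–1 solution in which the data of every constraint is one of the $z_j$. Its risk is below $\delta$.

Conversely, let $x\in\mathcal X$ have risk at most $\varepsilon$. Suppose that $x_{u,\ell}<\gamma$ for some $u$ and all $\ell$. Cutting the list of these weights into $k$ consecutive groups, we can make the total of group $j$ differ from $\mu_j$ by less than $\gamma$, for every $j$. By (3), the corresponding $\phi$ gives a constraint of risk above $\varepsilon$, which is impossible.

So every left vertex $u$ has a label $\ell(u)$ of weight at least $\gamma$. Label each right vertex $v$ at random according to $(x_{v,\ell})_\ell$. Every edge is satisfied with probability at least $\gamma$, so some labelling satisfies at least a fraction $\gamma$ of the edges. ∎

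## 3. The robust counterpart in the case of independent data

In this section $\xi$ has a known law.

### 3.1. Regular distributions

For an integrable random variable $X$ put
$$I_X(t)=\sup_{\lambda\ge0}\big[\lambda t-\ln\mathbb E e^{\lambda X}\big].$$
This function is nonnegative, convex and nondecreasing. Chernoff's bound is $P(X\ge t)\le e^{-I_X(t)}$. If $t=\operatorname{ess\,sup}X<\infty$, it holds with equality.

We call $X$ *$(K,\beta)$-regular* if
$$P(X\ge t)\ \ge\ \frac{e^{-I_X(t)}}{K\,(1+I_X(t))^{\beta}}\qquad\text{whenever } I_X(t)<\infty. \tag{4}$$
A random vector is $(K,\beta)$-regular if all its linear functionals are. Property (4) is invariant under shifts and positive scalings. It forces $\mathbb Ee^{\lambda X}<\infty$ for some $\lambda>0$, since otherwise $I_X\equiv0$.

**Proposition 3.1.** (i) *A finitely supported random vector whose atoms have probability at least $\alpha$ is $(1/\alpha,0)$-regular, hence $(1/\alpha,1)$-regular.*

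(ii) *Let $X$ be integrable, and suppose that $P(X\ge t)\le H(t)\le\kappa P(X\ge t)$ for all $t$, where $H$ is log-concave. Then $X$ is $(2e\kappa,1)$-regular.*

**Proof.** In case (i), each linear functional reaches its maximum with probability at least $\alpha$.

In case (ii) we may assume $H\le1$ and $t<\operatorname{ess\,sup}X$. Put $b=-\ln H(t)$. The claim is clear if $b\le1$. Otherwise, a supporting line of $\ln H$ at $t$ gives
$$P(X\ge x)\le\min\{1,e^{-b-\lambda(x-t)}\}\quad\text{for all }x,$$
with some $\lambda>0$. Thus $X$ is stochastically smaller than $t+(E-b)/\lambda$, where $E$ is a standard exponential variable. Hence $I_X(t)\ge b-1-\ln b$. This gives $e^{-b}\ge e^{-I_X(t)}/(eb)$ and $b\le2(1+I_X(t))$. ∎

For $\kappa=1$, part (ii) is essentially the estimate of [10]. It covers all log-concave vectors, and all vectors whose density is within a constant factor of a log-concave one.

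**Theorem 3.1.** *For all $K,\beta\ge1$ there is $K^*=K^*(K,\beta)$ such that the sum of any finite number of independent $(K,\beta)$-regular random variables is $(K^*,\beta)$-regular.*

The proof is given in the Appendix. The summands need not have the same law or comparable scales. For example, with an absolute constant $C$, every sum $S=\sum_ia_i\xi_i$ of independent random signs satisfies
$$\frac{e^{-I_S(t)}}{C(1+I_S(t))}\le P(S\ge t)\le e^{-I_S(t)}$$
whenever $I_S(t)$ is finite.

### 3.2. Accuracy of the entropy set

Let $\xi=(\xi_1,\dots,\xi_n)$ consist of independent blocks, scalar or vector. Assume that $\Lambda_i(w)=\ln\mathbb Ee^{w^{\mathrm T}\xi_i}$ is finite near the origin, and let $\Lambda_i^*$ be its convex conjugate. For $L>0$, the *entropy set* is
$$\mathcal U_L=\Big\{u\ \Big|\ \sum_i\Lambda_i^*(u_i)\le L\Big\}.$$
By the formula for the support function of a level set [19, Theorem 13.5],
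$$h_{\mathcal U_L}(a)=\inf_{\lambda>0}\frac1\lambda\Big[L+\sum_i\Lambda_i(\lambda a_i)\Big]. \tag{5}$$
In particular,
$$t>h_{\mathcal U_L}(a)\iff I_{a^{\mathrm T}\xi}(t)>L. \tag{6}$$

**Theorem 3.2.** *Let $K,\beta\ge1$. If all blocks are $(K,\beta)$-regular, then for every $L>0$ the set $\mathcal U_L$ is $(\delta,\varepsilon)$-accurate with*
$$\varepsilon=e^{-L},\qquad\delta=\frac{\varepsilon}{K^*(1+L)^\beta}.$$
*Conversely, if these sets are accurate for all $L$ with some constant $K'$ in place of $K^*$, then every block is $(K',\beta)$-regular.*

**Proof.** Put $S=a^{\mathrm T}\xi$ and $h=h_{\mathcal U_L}(a)$. If $h\le t$, then (6) and Chernoff's bound give $P(S\ge t')\le e^{-L}$ for all $t'>t$. Hence $P(S>t)\le\varepsilon$.

If $h>t$, we use that $I_S(h)\le L$, by (6). Theorem 3.1 gives $P(S>t)\ge P(S\ge h)\ge\delta$.

For the converse, take $a$ supported on one block, and $s$ with $I_S(s)<L$. Then $s\le h$. So the first implication in (2) gives $P(S>t)\ge e^{-L}/(K'(1+L)^\beta)$ for all $t<s$. Let $t\uparrow s$ and $L\downarrow I_S(s)$. ∎

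Thus, for conservatism of order $(1+\ln(1/\varepsilon))^\beta$ with $\beta\ge1$, it is enough to check the blocks one at a time. Since (2) holds constraint by constraint, the conclusion remains valid when $\mathcal X$ includes integrality restrictions.

### 3.3. Computational tractability

By (5), $(P_{\mathcal U_L})$ is an explicit convex program. For finite laws it can be replaced by a linear one.

**Proposition 3.2.** *Let $\xi_1,\dots,\xi_n$ be i.i.d. scalars with a fixed nonconstant law, having finitely many rational values and rational probabilities. There is a constant $C_0$, depending only on this law, with the following property. For each integer $L\ge1$ there is a polytope $\widehat{\mathcal U}$ with*
$$\mathcal U_L\subset\widehat{\mathcal U}\subset\mathcal U_{L+C_0},$$
*for which $(P_{\widehat{\mathcal U}})$ can be written as a linear program in time polynomial in $L$ and the size of $(P)$.*

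**Proof.** Let $J$ be the convex hull of the support, $g$ the least distance between two values, and $\alpha$ the least probability. Outside $J$ we have $\Lambda_1^*=+\infty$.

For $u\in J$, the function $s\mapsto su-\Lambda_1(s)$ is Lipschitz with constant $|J|$. For $s\ge n$ it exceeds its value at $n$ by at most $e^{-gn}/\alpha$. To see this, note that the excess is largest for $u=\max J$, where the function increases to $-\ln P(\xi_1=\max J)$. The same bound holds for $s\le-n$.

Choose rationals $c_j\in[\Lambda_1(j/n),\Lambda_1(j/n)+1/n]$ and put
$$F(u)=\max_{|j|\le n^2}\,(ju/n-c_j).$$
Then $\Lambda_1^*-C_0/n\le F\le\Lambda_1^*$ on $J$. Take
$$\widehat{\mathcal U}=\Big\{u\in J^n\ \Big|\ \sum_iF(u_i)\le L\Big\}.$$
This is the projection of a polyhedron with $O(n^3)$ inequalities. Its robust counterpart is therefore a linear program of polynomial size, by duality [5, Remark 4.1]. ∎

## 4. Example: symmetric bounded perturbations

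We return to the portfolio problem of [5]. The return of asset $i$ is $p_i^*+\sigma_i\xi_i$. All that is known is that the $\xi_i$ are independent, symmetric and take values in $[-1,1]$.

Let $\mathcal U_L$ be the entropy set of independent random signs, for which $\Lambda_i(s)=\ln\cosh s$. The robust yield of a portfolio $x$ is
$$\sum_ip_i^*x_i-\inf_{\lambda>0}\frac1\lambda\Big[L+\sum_i\ln\cosh(\lambda\sigma_ix_i)\Big].$$
Replacing $\ln\cosh s$ by its upper bound $s^2/2$ recovers the ellipsoidal counterpart with radius $\theta=\sqrt{2L}$.

This replacement is costly. For $\theta>1$ the ball rejects the constraint $\xi_1\le1$, whose risk is zero. Intersecting the ball with the unit box, as in [6], helps only partly. Take $\theta^2=2\ln(1/\varepsilon)$ and $k=\lfloor\theta^2\rfloor\le d$. The intersection rejects
$$\xi_1+\dots+\xi_k\le k-1,$$
whose risk is at most $2^{-k}\le2\varepsilon^{2\ln2}\le2\varepsilon^{1.38}$. The budget set of [7], with budget $\theta\sqrt d$, contains this intersection and also rejects the constraint.

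The entropy set loses only a logarithm, and this is optimal.

**Theorem 4.1.** *Let $\mathcal P$ be one of the following:*

(a) *the family of all laws with independent symmetric coordinates in $[-1,1]$;*

(b) *the single law with i.i.d. coordinates distributed as in Proposition 3.2.*

*There are positive constants $c,C,\varepsilon_0$, absolute in case* (a) *and depending on the marginal law in case* (b), *such that the following hold for all $\varepsilon\le\varepsilon_0$.*

(i) *Let $\delta=c\varepsilon/\ln(1/\varepsilon)$. In every dimension $d$ there is a $(\delta,\varepsilon)$-accurate polytope whose robust counterpart is a linear program of size polynomial in $\ln(1/\varepsilon)$ and the size of $(P)$. In particular, Gap$(\delta,\varepsilon)$ is solvable in polynomial time.*

(ii) *Let $\delta=C\varepsilon/\ln(1/\varepsilon)$. In some dimension $d=O(\ln(1/\varepsilon))$, no uncertainty set is $(\delta,\varepsilon)$-accurate, and Gap$(\delta,\varepsilon)$ is NP-hard.*

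**Proof.** (i) In case (b), take $\widehat{\mathcal U}$ from Proposition 3.2 with $L=\lceil\ln(1/\varepsilon)\rceil$. By Proposition 3.1 and Theorem 3.2 with $\beta=1$, it is $(\delta,\varepsilon)$-accurate for
$$\delta=\frac{e^{-L-C_0}}{K^*(1+L+C_0)}\ \ge\ \frac{c\,\varepsilon}{\ln(1/\varepsilon)}.$$

In case (a), use the polytope built for random signs. The first implication in (2) holds because their law belongs to $\mathcal P$. The second holds because $\mathbb Ee^{s\xi_i}\le\cosh s$ under every law in $\mathcal P$, so the same Chernoff bound applies.

(ii) We verify condition (ii) of Theorem 2.1. Let $\mathbf 1$ be the all-ones vector and $e_j$ the $j$th unit vector.

*Case* (a). Let $d=k$ be the largest integer with $(k+1)2^{-k}>\varepsilon$, and put
$$z_j=(\mathbf 1-e_j,\ k-3),\qquad j=1,\dots,k.$$
The constraint $z_j$ is violated exactly when $\sum_{i\ne j}(1-\xi_i)<2$. Condition on the magnitudes $y_i=|\xi_i|$, so that the signs are independent and uniform. Each minus sign contributes at least 1 to the sum, so a violating pattern has at most one minus sign.

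Moreover, at most one pattern with a single minus sign is violating. Two such patterns, with the minus sign at $i$ and at $l$, would give
$$(1+y_i)+(1-y_l)<2\quad\text{and}\quad(1+y_l)+(1-y_i)<2,$$
which is impossible. Hence $r(z_j)\le2^{2-k}$. By the maximality of $k$, we have $(k+2)2^{-k-1}\le\varepsilon$, and so
$$r(z_j)\le\frac{8\varepsilon}{k+2}<\frac{8\varepsilon}{\log_2(1/\varepsilon)}.$$

The average of the $z_j$ is $((1-1/k)\mathbf 1,\ k-3)$. It is violated by every sign vector with at most one minus sign, because $(1-1/k)(k-2)>k-3$. Its risk is therefore at least $(k+1)2^{-k}>\varepsilon$.

*Case* (b). Let $M$ and $M-g$ be the two largest values, with probabilities $p_1,p_2\ge\alpha$. Let $d=k$ be the largest integer with $kp_2p_1^{k-1}>\varepsilon$, and put
$$z_j=(\mathbf 1-e_j,\ (k-1)M-g).$$
Then $r(z_j)=p_1^{k-1}$. By maximality, $(k+1)p_2p_1^k\le\varepsilon$. This gives both $p_1^{k-1}\le\varepsilon/((k+1)\alpha^2)$ and $\alpha^{k+1}\le\varepsilon$. Thus
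$$r(z_j)\le\frac{\ln(1/\alpha)}{\alpha^2}\cdot\frac{\varepsilon}{\ln(1/\varepsilon)}.$$

The average of the $z_j$ is violated when $\sum_i(M-\xi_i)<gk/(k-1)$. This event has probability at least $kp_2p_1^{k-1}>\varepsilon$. ∎

**Remark 4.1.** The restriction $\beta\ge1$ in Theorem 3.1 is necessary. A random sign is $(2,0)$-regular. If all weighted sums of signs were $(K^*,\beta)$-regular with $\beta<1$, the proof of Theorem 3.2 would produce accurate sets that Theorem 4.1(ii) excludes.

**Remark 4.2.** The results have the following limits.

- Joint chance constraints and heavy-tailed data are not covered by Theorem 3.2.
- The hardness reduction uses many uncertain constraints, so it does not apply to a single portfolio constraint.
- The logarithmic loss is not necessary for every regular law. For Gaussian data and $\varepsilon\le1/2$, an ellipsoid is exact.
- We have not optimized $K^*$, and the value given by the proof is large. It enters only the bound on conservatism, not the guarantee of safety.

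## Appendix. Proof of Theorem 3.1

The proof combines Cramér's exponential change of measure with the covariance decomposition that underlies the zero-bias transformation in Stein's method [12]. Under the tilted law, the spread of the sum is written as a total of contributions from the individual summands. Regularity then bounds each contribution by a multiple of the tail probability that we want to estimate.

Throughout, $C$ denotes constants depending only on $K$ and $\beta$. Since $\{x\mid I_X(x)\ge T\}$ is a half-line, Chernoff's bound gives
$$P(I_X(X)\ge T)\le e^{-T}. \tag{7}$$

### A.1. One variable

Let $X$ be integrable, nonconstant and bounded above. Write $I=I_X$ and $G(s)=P(X\ge s)$. Let $P_\lambda$ be the law with density proportional to $e^{\lambda X}$. For a nondecreasing function $f$, the expectation $\mathbb E_\lambda f(X)$ is nondecreasing in $\lambda$. Put
$$Q=P_1,\qquad m=\mathbb E_QX,\qquad Y=X-m,$$
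$$D=I(m)=m-\ln\mathbb Ee^X,\qquad\sigma_X=\mathbb E_QY_+ .$$
Then $dQ=e^{Y+D}dP$ and $\mathbb E[Ye^Y]=0$. Define
$$N(s)=\mathbb E\big[Y(e^{X-s}-1)_+\big]=\mathbb E\big[-Y\min\{1,e^{X-s}\}\big]. \tag{8}$$
The two expressions agree because $\mathbb E[Ye^X]=0$. For $s\ge\operatorname{ess\,sup}X$ we have $N(s)=0$.

**(I)** *Let $s<\operatorname{ess\,sup}X$, and let $\lambda\ge0$ attain the supremum defining $I(s)$. Then*
$$N(s)\le\frac{2|s-m|+\sigma_X}{\max\{1,\lambda\}}\,e^{-I(s)}.$$

We have $dP=e^{-I(s)-\lambda(X-s)}dP_\lambda$. Also $\mathbb E_\lambda X\ge s$, with equality if $\lambda>0$.

Suppose first that $s\le m$. Then $\lambda\le1$, so $\min\{1,e^y\}\le e^{\lambda y}$ for all $y$. The second expression in (8) gives $N(s)\le e^{-I(s)}\mathbb E_\lambda(m-X)_+$, and
$$\begin{aligned}\mathbb E_\lambda(m-X)_+&\le m-s+\mathbb E_\lambda(s-X)_+\le m-s+\mathbb E_\lambda(X-s)_+\\&\le m-s+\mathbb E_Q(X-s)_+\le2(m-s)+\sigma_X.\end{aligned}$$

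Suppose now that $s>m$. Then $\lambda>1$, so $(e^y-1)_+\le e^{\lambda y}/\lambda$. The first expression in (8) gives $N(s)\le\lambda^{-1}e^{-I(s)}\mathbb E_\lambda(X-m)_+$, and
$$\begin{aligned}\mathbb E_\lambda(X-m)_+&\le s-m+\mathbb E_\lambda(X-s)_+=s-m+\mathbb E_\lambda(s-X)_+\\&\le s-m+\mathbb E_Q(s-X)_+\le2(s-m)+\sigma_X.\end{aligned}$$
This proves (I).

**(II)** *For every $s$, we have $N(s)\le4D(1+|s-m|)$.*

Let $\varphi(y)=1+(y-1)e^y\ge0$. Then
$$\mathbb E\varphi(Y)=1-e^{-D}\le D.$$
Comparing power series gives, for $y\ge0$,
$$\varphi(y)\ge y^2/2,\qquad y(e^y-1)\le2\varphi(y). \tag{9}$$
For $z\ge0$ we have $\varphi(-z)=\int_0^zue^{-u}du\ge\frac14\min\{z^2,1\}$.

If $s\ge m$, then $N(s)\le\mathbb E[Y_+(e^Y-1)]\le2D$. If $s=m-w$ with $w>0$, then
$$N(s)=\mathbb E\big[Y(e^Y-\min\{1,e^{Y+w}\})\big].$$
The integrand is at most $2\varphi(Y)$ for $Y\ge0$, at most $Y^2$ for $-1\le Y<0$, and at most $1+w$ for $Y<-1$. In all cases it is at most $4(1+w)\varphi(Y)$. This proves (II).

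The next estimate handles summands that are only slightly tilted. Put
$$c_0=\frac{e^{-2}}{3^\beta K},\qquad D_0=\frac{c_0}{16}.$$

**(III)** *If $X$ is $(K,\beta)$-regular and $D\le D_0$, then for all $s<\operatorname{ess\,sup}X$,*
$$N(s)\le CD\,(1+|s-m|)\,(1+I(s))^{\beta+1}G(s). \tag{10}$$
*Moreover,*
$$\mathbb E_Q(1+I(X))^{2\beta+2}\le C. \tag{11}$$

If $I(s)\le2$, regularity gives $G(s)\ge c_0$, and (10) follows from (II).

Put $\rho=(4D/c_0)^{1/2}\le1/2$. By (9) and Markov's inequality, $G(m+\rho)\le2D/\rho^2<c_0$. Hence $I(m+\rho)>2$. Since $I$ is convex and $I(m)\le1$, it follows that
$$s-m\le\rho\,(1+I(s))\quad\text{for all }s. \tag{12}$$
In particular, $dQ/dP\le e^{3/2+I(X)/2}$. Together with (7), this proves (11).

It remains to prove (10) when $I(s)>2$. In this case $s>m$. The maximizer $\lambda$ in (I) satisfies $\lambda(s-m)\ge I(s)-I(m)$, so (12) gives
$$\lambda\ge\frac{I(s)-1}{\rho(1+I(s))}\ge\frac1{3\rho}.$$
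By (9),
$$\sigma_X=e^D\,\mathbb E[Y_+e^Y]\le e\big(\sqrt{2D}+2D\big)\le C\rho.$$
Now (I) and (12) yield $N(s)\le C\rho^2(1+I(s))e^{-I(s)}$. Regularity turns this into (10).

### A.2. The sum

Let $X_1,\dots,X_n$ be independent, $(K,\beta)$-regular, nonconstant and bounded above. We use the notation of A.1 with a subscript $i$. Let $Q$ now be the product of the tilted laws, and put
$$S=\sum_iX_i,\quad m=\sum_im_i,\quad Y=S-m,\quad D=\sum_iD_i,\quad\sigma=\mathbb E_QY_+.$$
Then $dP=e^{-D-Y}dQ$. Under $Q$ the $Y_i$ are independent and centred. By Jensen's inequality, $\sigma_{X_i}\le\sigma$.

**(IV)** *If $\sigma\ge1/4$, then*
$$p:=P(S\ge m)\ge\frac{e^{-D}}{C(1+D)^\beta}.$$

Put $R=e^{-D}/p\ge1$, and let $\nu$ be $P$ conditioned on $\{Y\ge0\}$. Then
$$\frac{d\nu}{dQ}=R\,e^{-Y}\mathbf 1_{\{Y\ge0\}}\le R. \tag{13}$$
We must show that $R\le C(1+D)^\beta$.

*Step 1: decomposing the spread.* Let
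$$g(y)=(1-e^{-y})_+,\qquad Z_i=Y-Y_i,\qquad\kappa_i(z)=\mathbb E_Q[Y_i\,g(Y_i+z)].$$
Since $yg(y)\ge g(1/8)(y-1/8)_+$ and $\sigma\ge1/4$,
$$\sum_i\mathbb E_Q\kappa_i(Z_i)=\mathbb E_Q[Yg(Y)]\ge\sigma/20. \tag{14}$$

*Step 2: discarding large $Z_i$.* If $|z|>2\sigma$, then $|g(z+y)-g(z)|\le\min\{1,|y|/\sigma\}$ for all $y$. This is clear for $|y|\ge\sigma$. For $|y|<\sigma$, it follows from $g'(u)\le e^{-\sigma}\le1/\sigma$ on $\{|u|>\sigma\}$. Since $Y_i$ is centred, for such $z$ we get
$$\kappa_i(z)\le v_i:=\mathbb E_Q\min\{|Y_i|,\,Y_i^2/\sigma\}.$$

Let $T=(\sum_iY_i^2)^{1/2}$. The Marcinkiewicz–Zygmund inequality for independent centred variables [11, Section 10.3] states that $\mathbb E_QT$ is at most an absolute constant times $\mathbb E_Q|Y|=2\sigma$. Write this as $\mathbb E_QT\le C_1\sigma$.

Let $T_i$ be defined like $T$ with the $i$th term omitted. It is independent of $Y_i$, and $T\le|Y_i|+T_i$. Jensen's inequality in $T_i$ gives
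$$C_1\sigma\ge\sum_i\mathbb E_Q\frac{Y_i^2}{T}\ge\sum_i\mathbb E_Q\frac{Y_i^2}{|Y_i|+C_1\sigma}\ge\frac1{1+C_1}\sum_iv_i.$$

Also $\mathbb E_Q|Z_i|\le\mathbb E_Q|Y|=2\sigma$, so $Q(|Z_i|>A\sigma)\le2/A$. For a sufficiently large absolute constant $A\ge2$, the events $|Z_i|>A\sigma$ therefore contribute at most $\sigma/40$ to (14). Thus
$$\sum_i\mathbb E_Q\big[\kappa_i(Z_i);\ |Z_i|\le A\sigma\big]\ge\sigma/40. \tag{15}$$

*Step 3: using regularity.* For $s=m_i-z$, the definition of $Q$ gives
$$\kappa_i(z)=\frac{e^s}{\mathbb Ee^{X_i}}N_i(s),\qquad\mathbb E_Q\big[e^{-Y_i-z};\ Y_i+z\ge0\big]=\frac{e^s}{\mathbb Ee^{X_i}}G_i(s). \tag{16}$$
Call $i$ *large* if $D_i>D_0$, and *small* otherwise. Define the nondecreasing functions
$$w_i(s)=\begin{cases}(1+I_i(s))^\beta,&i\text{ large},\\ D_i\,(1+I_i(s))^{\beta+1},&i\text{ small}.\end{cases}$$
For $|s-m_i|\le A\sigma$ and $s<\operatorname{ess\,sup}X_i$, we have
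$$N_i(s)\le C\sigma\,w_i(s)G_i(s).$$
For large $i$ this follows from (I) and regularity. For small $i$ it follows from (10) and $\sigma\ge1/4$.

On the event $\{Y_i+z\ge0\}$ we have $X_i\ge s$, hence $w_i(X_i)\ge w_i(s)$. So (16) gives, for $|z|\le A\sigma$,
$$\kappa_i(z)\le C\sigma\,\mathbb E_Q\big[w_i(X_i)e^{-Y_i-z};\ Y_i+z\ge0\big].$$
This also holds when $s\ge\operatorname{ess\,sup}X_i$, since then $\kappa_i(z)=0$.

Substitute $z=Z_i$, and use (15) and (13). The factor $\sigma$ cancels. Since $\beta\ge1$, we obtain
$$R\le C\,\mathbb E_\nu\sum_iw_i(X_i)\le C\,\mathbb E_\nu V^\beta+C\,\mathbb E_\nu W, \tag{17}$$
where
$$V=\sum_{i\text{ large}}(1+I_i(X_i)),\qquad W=\sum_{i\text{ small}}w_i(X_i).$$

*Step 4: bounding the two terms.* The number $k$ of large indices is at most $D/D_0$. By (7) and independence under $P$,
$$\mathbb Ee^{V/2}\le(2\sqrt e)^k\le e^{2k}.$$
Since $\ln(1/p)=D+\ln R$, Markov's inequality gives
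$$\nu(V>v)\le\exp(2k+D+\ln R-v/2).$$
Consequently $\mathbb E_\nu V^\beta\le C(1+D+\ln R)^\beta$.

By (11) and independence under $Q$,
$$\mathbb E_QW\le CD,\qquad\operatorname{Var}_QW\le C\sum_{i\text{ small}}D_i^2\le CD.$$
The Cauchy–Schwarz inequality and (13) give $\mathbb E_\nu W\le CD+C\sqrt{RD}$.

Inequality (17) now reads
$$R\le C(1+D)^\beta+C(\ln R)^\beta+C\sqrt{RD}.$$
The second term is at most $R/4$ plus a constant. The third is at most $R/4$ plus a constant multiple of $D$. Hence $R\le C(1+D)^\beta$, and (IV) is proved.

### A.3. Completion of the proof

Let $S$ be a sum of independent $(K,\beta)$-regular variables. Constant summands may be dropped. If $t>\operatorname{ess\,sup}S$, then $I_S(t)=\infty$. If $t=\operatorname{ess\,sup}S$, then Chernoff's bound is an equality. So let $t<\operatorname{ess\,sup}S$.

Suppose first that the summands are bounded above, and let $\Lambda(\lambda)=\ln\mathbb Ee^{\lambda S}$. The function $\lambda(\Lambda'(\lambda)-t)$ is continuous on $(0,\infty)$. It tends to $0$ as $\lambda\downarrow0$, and to $\infty$ as $\lambda\to\infty$. Choose $\lambda$ at which it equals 1, and rescale the variables and $t$ so that $\lambda=1$. In the notation of A.2,
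$$m=t+1,\qquad D=1+t-\Lambda(1)\le1+I_S(t).$$

If $\sigma\ge1/4$, then $P(S\ge t)\ge P(S\ge m)$, and (IV) applies. If $\sigma<1/4$, then $\mathbb E_Q|Y|<1/2$, so $Q(|Y|\le1)\ge1/2$. Therefore
$$P(S\ge t)=e^{-D}\,\mathbb E_Q[e^{-Y};\ Y\ge-1]\ge\frac{e^{-D}}{2e}.$$
In both cases (4) holds for $S$ at $t$, with a constant $K^*(K,\beta)$.

For general summands, replace $X_i$ by $\min\{X_i,M\}$. At levels $s\le M$ the tail probability is unchanged and $I_i(s)$ does not decrease. At levels $s>M$ the new rate function is infinite. So the truncated variables are again $(K,\beta)$-regular.

Their sum $S_M$ is at most $S$, and $t<\operatorname{ess\,sup}S_M$ for large $M$. For such $M$, the functions $\lambda t-\ln\mathbb Ee^{\lambda S_M}$ are continuous on $[0,\infty)$ and tend to $-\infty$ as $\lambda\to\infty$. As $M$ grows, they decrease to $\lambda t-\ln\mathbb Ee^{\lambda S}$. Their superlevel sets are compact and nested, so $I_{S_M}(t)\downarrow I_S(t)$. Letting $M\to\infty$ in (4) for $S_M$ completes the proof. ∎
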